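# Identifying Mixtures of Mallows Models with Unequal Dispersions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Mallows models are a standard tool for clustering rankings. When each component has its own dispersion, the best guarantee we are aware of says that $k$ components over $m$ alternatives are identifiable if $m\ge 10k^2$. We show that the true threshold is $m\approx2\sqrt k$. For all sufficiently large $m$, mixtures of $k$ Mallows models are identifiable if and only if $2k\le\binom m2+1$. For every $m$, the same inequality characterizes generic identifiability, and $m\ge\min\{2k+1,15\sqrt k\}$ suffices for strict identifiability. The last two results extend to ranked top-$l$ orders. The obstruction comes from a construction of Zhao and Xia for Plackett-Luce mixtures. We prove it optimal using linear tests that eliminate components regardless of their dispersions.

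## 1 Introduction

Suppose the members of a society rank five candidates for president. An analyst divides the electorate into blocs and reports the size, the favorite ranking and the cohesion of each bloc. The distribution of ballots has 119 degrees of freedom, and each bloc adds only two real parameters, so there seems to be room for sixty blocs. How many can she fit before two different reports explain the ballots equally well?

Her model is a mixture of Mallows models [9, 10, 12]. Each component has a *center*, which is a ranking, and a *dispersion*, which governs how far its members stray from the center. The report is meaningful only if the mixture is *identifiable*, that is, determined by the distribution of the data.

For Plackett-Luce mixtures, Zhao and Xia [15], building on [14], explained why counting parameters is misleading. They place all components on a one-parameter curve, along which the observable probabilities are rational functions of low degree with a common denominator. A divided difference then produces two mixtures that cannot be told apart. Mallows models contain such curves too: fix the center and vary the dispersion. This leads to our question.

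*How many Mallows components can be identified, and is the limit set by a single curve?*

There are two challenges in proving that nothing worse happens. First, components with different centers and different dispersions could combine in ways that no single curve reveals. Second, components with the same dispersion can cancel when we restrict attention to some of the alternatives, which obstructs induction.

### 1.1 Our Contributions

Let $D_l=\sum_{j=1}^l(m-j)$ and $D=D_m=\binom m2$.

**Non-identifiability.** If $2k\ge D_l+2$, then top-$l$ orders do not identify mixtures of $k$ Mallows models, even generically (Theorem 1).

**Generic identifiability.** For all $m\ge l\ge2$, this bound is tight for generic identifiability (Theorem 2). Generically, then, five alternatives support five components with arbitrary centers, and ten alternatives support 23.

**Strict identifiability.** Top-$l$ orders identify every mixture once $l\ge\min\{2k+1,15\sqrt k\}$ (Theorem 3). Our main result is that for $m\ge10^6$, linear orders identify every mixture if and only if $2k\le D+1$ (Theorem 4). We have not optimized the constant $10^6$. Below it, we determine the number of alternatives needed for strict identifiability only up to a constant factor.

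### 1.2 Related Work and Discussions

**Mallows mixtures.** Awasthi et al. [1] learn two components. Chierichetti et al. [3] handle any number of components with a common known dispersion, and show that this assumption cannot be dropped in general. Mao and Wu [11] obtain sharp sample complexities for a common dispersion. The closest work is by Liu and Moitra [8], who allow unequal dispersions and assume $m\ge10k^2$. They also provide stability bounds and an efficient algorithm for fixed $k$, which we do not attempt.

**Plackett-Luce mixtures.** These are not identifiable when $m\le2k-1$ [14], a barrier that also motivates recent work on alignment [7]. Our results show that Mallows mixtures support quadratically many components.

**Techniques.** Theorem 1 transplants the construction in [15, Theorem 1]. Tests on consecutive blocks of alternatives come from [8], and the halving argument in Lemma 1 appears in [11]. Theorem 2 adapts the tangent-space method for secant varieties [2] to a union of curves. The main new ingredients are the use of dispersion-free tests (Lemmas 2 and 6) and a rank bound that loses none of the degree $D$ (Lemma 5).

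## 2 Preliminaries

Let $\mathcal A$ be a set of $m$ alternatives, and let $\mathcal L(B)$ be the set of linear orders over $B\subseteq\mathcal A$. We write orders as words, best alternative first. The reverse of $\sigma$ is $\bar\sigma$, and its restriction to $B$ is $\sigma|_B$.

A top-$l$ order $O$ compares exactly $D_l$ pairs. Let $d(\sigma,O)$ be the number of these pairs on which $\sigma$ disagrees with $O$. For $l=m$ this is the Kendall tau distance.

**Definition 1 (Mallows model).** Given $\sigma\in\mathcal L(\mathcal A)$ and $\phi\in(0,1)$, the probability of a linear order $R$ is proportional to $f_{\sigma,\phi}(R)=\phi^{d(\sigma,R)}$. We call $f_{\sigma,\phi}$ an *atom*.

Whatever precedes it, the $j$-th listed alternative can contribute each of $0,\dots,m-j$ disagreements in exactly one way. Hence $d(\sigma,O)$ takes every value in $\{0,\dots,D_l\}$, and, as in [5],

$$\Pr(O\mid\sigma,\phi)=\frac{\phi^{d(\sigma,O)}}{Z_l(\phi)},\qquad Z_l(\phi)=\prod_{j=1}^l(1+\phi+\dots+\phi^{m-j}).\tag{1}$$

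For $m\ge2$, the top-1 probabilities of an atom already determine $\sigma$ and $\phi$.

**Definition 2 ($k$-MM).** The model $k$-MM consists of the mixtures, with positive weights $\alpha_r$, of at most $k$ distinct Mallows models $(\sigma_r,\phi_r)$. Components may share a center or a dispersion. Mixtures that differ only in the labeling of components are considered equal.

**Definition 3 (Identifiability).** A mixture is *identified* by top-$l$ orders if no other member of $k$-MM has the same top-$l$ distribution. The model is *identifiable* if all its members are identified. It is *generically identifiable* if, for every list of centers $\sigma_1,\dots,\sigma_k$, the mixture is identified for Lebesgue-almost all $(\vec\alpha,\vec\phi)$.

The *axis* of $\sigma$ is the set of atoms with center $\sigma$ or $\bar\sigma$. Each is a positive multiple of $\xi^{d(\sigma,\cdot)}$, where the *node* $\xi$ is $\phi$ or $1/\phi$, respectively. Distinct atoms on an axis have distinct nodes. By the Vandermonde determinant, any $D_l+1$ of them have linearly independent top-$l$ distributions.

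## 3 Tests for Mixtures of Mallows Models

A *combination* is a formal sum $F=\sum_{i=1}^Nc_if_{\sigma_i,\phi_i}$ of $N\ge1$ distinct atoms with nonzero coefficients. It is a *dependency* if it vanishes at every linear order. We write $F_\phi$ for the sum of the terms with dispersion $\phi$, and call these the *$\phi$-terms*. The difference of two distinct members of $k$-MM is a combination with at most $2k$ terms.

**Definition 4 (Test).** A *test* on $J\subseteq\mathcal A$ is a function $t:\mathcal L(J)\to\mathbb R$. It acts by
$$(tF)(S)=\sum_{R\in\mathcal L(J)}t(R)F(RS),\qquad S\in\mathcal L(\mathcal A\setminus J).$$

On an atom,
$$tf_{\sigma,\phi}=\phi^{e}\,\langle t,f_{\sigma|_J,\phi}\rangle\,f_{\sigma|_{\mathcal A\setminus J},\phi},$$
where $e$ counts the pairs $x\in J$, $y\notin J$ with $y\succ_\sigma x$. The test *kills* the atom if the inner product is zero, and *spares* it otherwise. We use two consequences throughout.

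- Applying tests on disjoint sets in succession gives a test on their union. It kills an atom exactly when one of its factors does.
- If $F$ is a dependency and $tF_\phi\not\equiv0$ for some $\phi$, then collecting equal atoms in $tF$ gives a dependency over $\mathcal A\setminus J$. It has at most as many terms as $t$ spares.

**Example 1.** Let $[R]$ be the indicator of $R$. On the center $xyz$, the test $[xyz]-[yzx]$ has value $1-\phi^2$. On the center $yxz$, it has value $\phi-\phi=0$. In general, it kills an atom exactly when the center places $x$ between $y$ and $z$, whatever the dispersion.

**Lemma 1.** *(a) For fixed $\phi$, the atoms $f_{\sigma,\phi}$, $\sigma\in\mathcal L(B)$, form a basis of the functions on $\mathcal L(B)$.*

*(b) Among $r$ distinct linear orders, one is distinguished from all the others by its restriction to a set of at most $2\lfloor\log_2r\rfloor$ alternatives. Hence, given $r$ terms with the same dispersion, some test on that many alternatives spares exactly one.*

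*Proof.* Part (a) is due to Zagier [13]. For a short proof (cf. [6]), note that the matrix $(\phi^{d(\sigma,R)})$ is a principal submatrix of a tensor power of the positive definite matrix $\begin{pmatrix}1&\phi\\ \phi&1\end{pmatrix}$.

For (b), repeatedly choose a pair on which the remaining orders disagree, and keep the smaller side. At most $\lfloor\log_2r\rfloor$ pairs are used. Applying (a) to their union gives the test. ∎

**Lemma 2.** *Fix an atom $f_{\sigma,\phi}$ over a set $B$ of $s$ alternatives.*

*(a) Given at most $\binom s2$ nodes different from $\phi$, some test on $B$ spares $f_{\sigma,\phi}$ and kills the atoms on its axis with those nodes.*

*(b) There are six tests on $B$, all sparing $f_{\sigma,\phi}$, such that every atom off its axis is killed by at least one of them.*

*Proof.* (a) Let $\sum_jp_j\xi^j$ be the monic polynomial whose roots are the given nodes. For each $j$, put weight $p_j$ on one order at distance $j$ from $\sigma$.

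(b) Write $\sigma=x_1\cdots x_s$. An order that places $x_{i+1}$ between $x_i$ and $x_{i+2}$ for all $i$ is $\sigma$ or $\bar\sigma$. Fix a residue of $i$ modulo 3, so that the triples $\{x_i,x_{i+1},x_{i+2}\}$ are disjoint. Apply Example 1 to all these triples, either always with $x=x_i$ or always with $x=x_{i+2}$. List the leftover alternatives in a fixed order. This gives six tests with the required properties. ∎

**Lemma 3.** *Over three alternatives, any four distinct atoms are linearly independent.*

*Proof.* Label the six orders by $\mathbb Z_6$ so that $d$ is the cyclic distance. Suppose a dependency has at most four terms, and let $\{0,3\}$ be the axis carrying the most. At most two terms are off this axis, and by the Vandermonde determinant at least one is.

The map $f\mapsto(f(1)-f(-1),\,f(2)-f(-2))$ vanishes on the axis. It sends the atoms centered at $\pm1$ to $\pm(1-\phi^2)(1,\phi)$, and those centered at $\pm2$ to $\pm(1-\phi^2)(\phi,1)$. So there are exactly two off-axis terms, with equal dispersions, equal coefficients, and centers $\pm1$ or $\pm2$. By symmetry, assume $\pm1$.

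The function $g=f_{1,\phi}+f_{-1,\phi}$ takes the values $2\phi,\ 1+\phi^2,\ \phi+\phi^3,\ 2\phi^2$ at $j=0,1,2,3$. Thus $g(j+1)-\phi g(j)$ has signs $+,0,+$. But the dependency expresses this sequence as $c_1\xi_1^j+c_2\xi_2^j$ with $\xi_1,\xi_2>0$, which is monotone after division by $\xi_1^j$. This is a contradiction. ∎

**Lemma 4.** *Let $w(N)=\min\{N+1,\,10.5\sqrt N\}$. For any combination of $N$ terms over $m\ge w(N)$ alternatives, some test on at most $w(N)$ alternatives spares exactly one term. In particular, every dependency has at least $m$ terms.*

*Proof.* Choose a dispersion that occurs, say in $r$ terms. Lemma 1 spares exactly one of these, the *target*, using at most $2\lfloor\log_2r\rfloor\le\min\{r,3\sqrt r\}$ alternatives.

We claim that $M$ terms with other dispersions can be killed, sparing the target, with at most $\min\{M+1,10\sqrt M\}$ further alternatives. Three alternatives kill any three such terms by Lemma 3, and two alternatives kill one. This gives the bound $M+1$, and so proves the claim for $M\le97$.

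For $M\ge98$, take a block of $s=\lceil\sqrt{2M/7}\rceil+1$ alternatives, so that $\binom s2\ge\lceil M/7\rceil$. If at least $M/7$ of the terms restrict to the target's axis on this block, use Lemma 2(a). Otherwise use the best test of Lemma 2(b). Either way, at least $M/7$ terms are killed. By induction, the number of alternatives used is at most
$$\sqrt{2M/7}+2+10\sqrt{6M/7}\le10\sqrt M.$$

Now take $M=N-r$. The total is at most $N+1$, and also at most $3\sqrt r+10\sqrt{N-r}\le\sqrt{109N}$. The last assertion follows because a single atom is nonzero. ∎

## 4 (Non-)identifiability of $k$-MM

We begin with the obstruction.

**Theorem 1.** *If $2k\ge D_l+2$, then $k$-MM is neither identifiable nor generically identifiable from top-$l$ orders.*

*Proof.* Fix $\sigma$ and $0<\phi_1<\dots<\phi_{2k}<1$. Following [15], put
$$\beta_r=\frac{Z_l(\phi_r)}{\prod_{q\ne r}(\phi_r-\phi_q)}.$$
By (1), $\sum_r\beta_r\Pr(O\mid\sigma,\phi_r)$ is a divided difference of order $2k-1$ of a monomial of degree at most $2k-2$. It is therefore zero, and summing over $O$ gives $\sum_r\beta_r=0$. The signs of the $\beta_r$ alternate. After normalization, the positive and negative parts are distinct $k$-component mixtures with the same distribution.

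When all centers equal $\sigma$, the $2k-1$ continuous parameters map analytically into an affine space of dimension $D_l<2k-1$. By the constant rank theorem, almost every parameter lies in a fiber of positive dimension. ∎

For generic parameters this is the only obstruction.

**Theorem 2.** *If $2\le l\le m$ and $2k\le D_l+1$, then $k$-MM is generically identifiable from top-$l$ orders.*

*Proof.* Let $\gamma_\sigma(\phi)=(\phi^{d(\sigma,O)})_O$. This curve spans a space $E_\sigma$ of dimension $D_l+1$.

**Claim 1.** *If $\gamma_\tau(\phi)\in E_\sigma$, then $\tau\in\{\sigma,\bar\sigma\}$.*

Let $p_\sigma(x)$ be the position of $x$ in $\sigma$. The top-2 order $xy$ has distance $p_\sigma(x)+p_\sigma(y)-2-\mathbf 1[x\succ_\sigma y]$ from $\sigma$. If $x,y,z$ are consecutive in $\sigma$, the top-2 orders $yx$ and $xz$ are equally far from $\sigma$, and so are $yz$ and $zx$. The corresponding marginals therefore agree for every vector in $E_\sigma$. For $\gamma_\tau(\phi)$, this forces $|p_\tau(y)-p_\tau(z)|=|p_\tau(y)-p_\tau(x)|=1$. Thus neighbors in $\sigma$ are neighbors in $\tau$, which proves the claim. (For $m=2$ it is trivial.)

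Fix the centers. Write $\gamma_i=\gamma_{\sigma_i}(\phi_i)$, and let $\dot\gamma_i$ be its derivative. For almost all $\vec\phi$, the $2k$ vectors $\gamma_i,\dot\gamma_i$ are independent. Indeed, modulo the first $2j\le D_l-1$ of them, the next polynomial curve spans at least two dimensions. It is therefore independent of its derivative at all but finitely many points. Let $T(\vec\phi)$ be the span of these $2k$ vectors.

Absorb the normalizing constants into the weights and allow arbitrary total mass. The set of non-identified parameters $(\vec c,\vec\phi)$ is semialgebraic. Suppose it has positive measure. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ on a dense open subset of any open domain [4]. So on some open box we have
$$\sum_{i=1}^kc_i\gamma_i=\sum_{j=1}^{k'}c_j'\,\gamma_{\tau_j}(\psi_j),\tag{2}$$
where the right side is a different mixture, $k'\le k$, the $\tau_j$ are fixed, and $c'_j,\psi_j$ are $C^1$ functions of $(\vec c,\vec\phi)$. We may assume $\dim T(\vec\phi)=2k$ on the box. Differentiating (2) shows that $k'=k$ and that the vectors $\gamma_{\tau_j}(\psi_j),\dot\gamma_{\tau_j}(\psi_j)$ span $T(\vec\phi)$.

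**Case 1.** For some $\vec\phi$, some $\psi_j$ varies with $\vec c$. Then $T(\vec\phi)$ contains infinitely many points of the curve $\gamma_{\tau_j}$, so it contains $E_{\tau_j}$. The two spaces are equal because $2k\le D_l+1$. By Claim 1, all atoms in (2) lie on one axis. There are at most $D_l+1$ of them, so the two mixtures coincide, a contradiction.

**Case 2.** Every $\psi_j$ depends only on $\vec\phi$. Varying $\vec c$ in (2) shows that the two lists of atoms have the same span. Hence $\gamma_{\tau_j}(\psi_j)=\sum_ib_i(\vec\phi)\gamma_i$ with $C^1$ coefficients. Differentiating in $\phi_i$ gives
$$b_i\dot\gamma_i\in\operatorname{span}\{\dot\gamma_{\tau_j}(\psi_j),\gamma_1,\dots,\gamma_k\}.$$
This space has dimension at most $k+1$, so only one $b_i$ is nonzero. Thus the two mixtures have the same atoms, and by independence the same weights. This is again a contradiction. ∎

We now turn to strict identifiability, which allows no exceptional parameters.

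**Theorem 3.** *If $m\ge l\ge\min\{2k+1,15\sqrt k\}$, then $k$-MM is identifiable from top-$l$ orders.*

*Proof.* Let $F$ be the difference of two distinct mixtures. Lemma 4 gives a test $t$ on at most $w(2k)\le l$ alternatives that spares exactly one term. So $\sum_S(tF)(S)\ne0$. This sum is a linear function of the difference of the two top-$l$ distributions. ∎

**Theorem 4.** *Let $m\ge10^6$. Any $D+1$ distinct Mallows distributions are linearly independent. Consequently, $k$-MM is identifiable from linear orders if and only if $2k\le\binom m2+1$.*

The proof rests on two lemmas. The first says that a dependency concentrated on one axis is large. The second says that any other dependency can be shrunk by a constant factor at the cost of few alternatives.

**Lemma 5.** *Let $m\ge30$. If a dependency has $N$ terms, at least $2N/3$ of them on one axis, then $N\ge D+2$.*

*Proof.* Let $a$ terms lie on the axis of $\sigma$, let $b=N-a$, and suppose $N\le D+1$. Let $s$ be the least positive integer with $P:=\binom s2\ge b$. Since $b\le(D+1)/3\le m^2/6$, we have $s<m/\sqrt3+2\le2m/3$ and $P<b+s$. It follows that
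$$D-P\ge b\qquad\text{and}\qquad\binom{m-s}2\ge s.$$

Let $B$ be the top $s$ alternatives of $\sigma$, and consider the linear orders in which $B$ is contiguous. Each consists of an *inner* order of $B$ and an *outer* order, in which $B$ is treated as one object. The distance to any center is an inner part plus an outer part. So every atom has rank one as a matrix indexed by inner and outer orders.

For the center $\sigma$, the inner part takes all values $0,\dots,P$. The outer part takes the values $sj+i$ with $0\le j\le m-s$ and $0\le i\le\binom{m-s}2$, which cover $0,\dots,D-P$. Choose one row and one column for each value. The terms on the axis sum to the matrix
$$H_{pq}=\sum_{i=1}^a\tilde c_i\,\xi_i^{p}\xi_i^{q},\qquad0\le p\le P,\quad0\le q\le D-P,$$
with distinct nodes $\xi_i$ and nonzero $\tilde c_i$. The dependency gives $\operatorname{rank}H\le b$. On the other hand, Sylvester's rank inequality for the two Vandermonde factors gives
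$$\operatorname{rank}H\ge\min\{a,P+1\}+\min\{a,D-P+1\}-a.$$
The right side is one of $a$, $P+1$, $D-P+1$ and $D+2-a$. Each of these exceeds $b$, a contradiction. ∎

**Lemma 6.** *Let $F$ be a dependency with $N\le2m^2$ terms over $m\ge1000$ alternatives, with fewer than $2N/3$ terms on each axis. Then some test on at most $4\sqrt{N/m}+2\log_2N+5$ alternatives turns $F$ into a dependency with at most $21N/22$ terms.*

*Proof.* By Lemma 4, $N\ge m$. The bounds on $m$ and $N$ leave room for all the sets chosen below. Call a dispersion *rich* if it occurs in at least $m/4$ terms, and *poor* otherwise.

**Case 1.** At least $N/3$ terms have rich dispersions.

There are $p\le4N/m$ rich dispersions. Apply Lemma 1 to one of them, sparing a single target. Then take a block $B$ of $\lceil2\sqrt p\rceil+1$ further alternatives, so that $\binom{|B|}2\ge2p$.

Consider the terms with the other rich dispersions. Those that restrict to the target's axis on $B$ have at most $2p$ nodes, so one test from Lemma 2(a) kills them all. Each of the rest is killed by one of the six tests of Lemma 2(b). Combined with the test from Lemma 1, one of these seven tests therefore kills at least $(N/3-1)/7\ge N/22$ terms.

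The target is the only surviving term with its dispersion, so the result is a dependency. At most $2\log_2N+4\sqrt{N/m}+2$ alternatives were used.

**Case 2.** More than $2N/3$ terms have poor dispersions.

These terms do not all lie on one axis, so two of them have different middle elements on some triple $Q$. One of the two middles is shared by at most $N/2$ terms of $F$. Take the corresponding term, and let $\phi$ be its dispersion. Apply Lemma 1(b) to the $\phi$-terms that agree with it on $Q$. We obtain a $\phi$-term with center $\sigma$, and a set $J\supseteq Q$ with $|J|\le2\log_2N+3$, such that:

(i) no other $\phi$-term agrees with $\sigma$ on $J$;

(ii) at most $N/2$ terms have the same middle on $Q$ as $\sigma$.

Choose $\lceil m/4\rceil$ disjoint pairs outside $J$. Say that a $\phi$-term *spoils* such a pair $e$ if its center agrees with $\sigma$ on $\mathcal A\setminus(J\cup e)$ but not on $e$. A term spoils at most one pair. Since $\phi$ is poor, some pair $\{u,v\}$ is unspoiled. Name it so that $u\succ_\sigma v$, and put $C=\mathcal A\setminus(J\cup\{u,v\})$.

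For $R\in\mathcal L(J)$, expand $S\mapsto F_\phi(RuvS)$ in the basis of Lemma 1(a), and let $h(R)$ be the coefficient of $f_{\sigma|_C,\phi}$. Define $h^-(R)$ in the same way from $F_\phi(RvuS)$. Only $\phi$-terms that agree with $\sigma$ on $C$ contribute, and all of them rank $u$ above $v$. Therefore
$$h^-=\phi h.\tag{3}$$
By (i), the expansion of $h$ in the basis of Lemma 1(a) has a nonzero coefficient on $f_{\sigma|_J,\phi}$. In particular, $h\not\equiv0$.

Let $s_i(x,y)$ be $1$ if $x\succ_{\sigma_i}y$, and $-1$ otherwise. For distinct $x,y\in J$, write $x\to y$ if at least $N/4$ terms of $F$ satisfy $s_i(x,y)=s_i(u,v)$. At least one of $x\to y$ and $y\to x$ holds.

Suppose $x\to y$. Let $R\in\mathcal L(J)$ have $x$ immediately before $y$, and let $R'$ be obtained by swapping them. The test
$$[R'uv]-[Rvu]$$
kills every term with $s_i(x,y)=s_i(u,v)$, whatever its dispersion. If some test of this form does not annihilate $F_\phi$, it yields a dependency with at most $3N/4$ terms, and we are done.

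Assume instead that all these tests annihilate $F_\phi$. By (3), for all such $x,y,R$,
$$h(R')=\phi\,h(R).\tag{4}$$
Adjacent swaps connect $\mathcal L(J)$, so $h$ vanishes nowhere. Then $x\to y$ and $y\to x$ cannot both hold, since (4) would give $\phi^2=1$. Hence $x\to y$ implies that more than $3N/4$ terms satisfy $s_i(x,y)=s_i(u,v)$.

A 3-cycle in $\to$ would now force a cycle in some center. So $\to$ is a linear order $\tau$ on $J$, and by (4), $h$ is a multiple of $f_{\tau,\phi}$. Uniqueness of the expansion gives $\tau=\sigma|_J$.

Finally, write $\sigma|_Q=xyz$. Since $x\to y$ and $y\to z$, more than $N/2$ terms satisfy $s_i(x,y)=s_i(y,z)$. All of them have middle $y$ on $Q$, contradicting (ii). ∎

*Proof of Theorem 4.* Suppose there is a dependency with $N_0\le D+1\le m^2/2$ terms over $m_0=m$ alternatives. Apply Lemma 6 repeatedly, as long as no axis carries at least two thirds of the terms. After $j$ steps we have a dependency with $N_j\le(21/22)^jN_0$ terms over $m_j$ alternatives. In particular, there are at most $44\ln m$ steps.

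While $m_j\ge m/2$, the size hypotheses of Lemma 6 hold, and
$$m_j-m_{j+1}\le4\sqrt m\,(21/22)^{j/2}+4\log_2m+3.\tag{5}$$
The sum of these losses is at most $176\sqrt m+44\ln m\,(4\log_2m+3)$, which is less than $m/2$ for $m\ge10^6$. So $m_j\ge m/2$ throughout.

Each loss in (5) is also at most $m/240\le(m_j-1)/100$. Hence
$$\binom{m_{j+1}}2\ge0.99^2\binom{m_j}2>\frac{21}{22}\binom{m_j}2,$$
and the inequality $N_j\le\binom{m_j}2+1$ is preserved at every step. When the process stops, some axis carries at least two thirds of the terms. This contradicts Lemma 5.

Thus every dependency has at least $D+2$ terms, and $k$-MM is identifiable when $2k\le D+1$. Theorem 1 gives the converse. ∎

Solving for $m$ in Theorems 1, 3 and 4 gives the following.

**Corollary 1.** *For every $k\ge2$, the least number of alternatives for which $k$-MM is identifiable lies between $2\sqrt k$ and $\lceil15\sqrt k\rceil$. For $k\ge2.5\times10^{11}$, it equals $\lceil(1+\sqrt{16k-7})/2\rceil$.*

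## 5 Consistent Estimation of $k$-MM

Identifiability makes a method-of-moments estimator, like that of [15], consistent. Let $\Theta_\epsilon$ be the compact set of $k$-component parameters with all $\alpha_r\ge\epsilon$ and all $\phi_r\in[\epsilon,1-\epsilon]$. Given $n$ independent top-$l$ orders with empirical frequencies $\hat p_n$, choose
$$\hat\theta_n\in\arg\min_{\theta\in\Theta_\epsilon}\sum_O\big(\Pr(O\mid\theta)-\hat p_n(O)\big)^2.$$

**Theorem 5.** *If the true parameter $\theta^*\in\Theta_\epsilon$ has $k$ distinct components and is identified, then $\hat\theta_n\to\theta^*$ almost surely, up to relabeling.*

*Proof.* Almost surely $\hat p_n\to\Pr(\cdot\mid\theta^*)$, so the minimum tends to zero. By continuity, every limit point of $\hat\theta_n$ has the same top-$l$ distribution as $\theta^*$, and is therefore a relabeling of $\theta^*$. Compactness completes the proof. ∎

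This covers every such $\theta^*$ under Theorem 3 or 4, and almost every one under Theorem 2. We make no claim about running time.

## 6 Conclusions and Future Work

The number of identifiable Mallows components is governed by the degree of a single curve. The resulting threshold $2k\le\binom m2+1$ is exact for generic identifiability at every $m$, and for strict identifiability at every $m\ge10^6$. We conjecture that the strict statement holds for all $m$, and Lemma 3 confirms it for $m=3$. Other open directions are the strict threshold for top-$l$ orders, the threshold when the centers are required to be distinct, and sample complexity near the threshold.
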